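# A Short Proof of Yamashita's Convergence Theorem for a Primal-Dual Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Yamashita's global convergence theorem for his primal-dual line search algorithm with a fixed barrier parameter. Suppose that the initial level set of the barrier penalty function is compact, that the Hessian approximations are positive semidefinite and bounded, and that the penalty parameter dominates the multiplier estimates. Then the iterates are bounded and accumulate only at barrier Karush-Kuhn-Tucker points. The proof is direct and needs neither directional derivatives of the nonsmooth merit function nor a bound on the search directions. It uses only continuous first derivatives, and it does not use the rank assumption of the original theorem.

**Key words:** interior point method, primal-dual method, barrier penalty function, Armijo's rule, global convergence

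## 1 Introduction

In this paper we reprove the main theorem of Yamashita [7, Theorem 3]. His method has an outer loop, which sends the barrier parameter to zero, and an inner loop, Algorithm LS, which solves the barrier Karush-Kuhn-Tucker (KKT) conditions for one value of that parameter. The theorem says that an infinite run of Algorithm LS has accumulation points, all of which are barrier KKT points. It assumes twice continuously differentiable data, a compact level set, a constraint Jacobian of full rank, bounded positive semidefinite Hessian approximations, and a penalty parameter that dominates the multiplier estimates. Without such hypotheses, line search interior point methods can fail; see Wächter and Biegler [6].

The proof in [7] first develops directional derivatives and a mean value inequality for the nonsmooth merit function. It bounds the dual variables by contradiction, and bounds the search directions through a quadratic subproblem. A second contradiction, along a subsequence of vanishing step sizes, shows that the directions tend to zero. Finally the rank assumption is used to recover the multipliers.

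We need none of these steps. Three observations replace them.

1. The rule for the dual step leaves a fixed cube invariant.
2. If the search direction has length at least $\delta$, then the accepted step has *length* at least a positive constant that depends on $\delta$ but not on the iteration. Because we estimate this length rather than the step size, very long directions and the rule that keeps the iterates interior need no separate treatment.
3. The Newton equations are the barrier KKT conditions up to terms linear in the primal direction. We can therefore pass to the limit in them without solving for the multipliers.

The algorithm and the theorem are Yamashita's. So are two ingredients that we keep and prove again: the descent inequality, whose SQP prototype is due to Han [3], and the eventual acceptance of the full dual step. He also remarked that first derivatives suffice with quasi-Newton matrices. The use of uniform continuity in step length analysis is classical; see Ortega and Rheinboldt [5, Section 14.2] and, for a recent smooth unconstrained instance, Mannel [4]. Backtracking on the linearization of a convex-composite function was studied by Burke [1]. The closest general result that we know is that of Burke and Engle [2, Theorem 4.1]. It assumes bounded directions, a Lipschitz Jacobian and a unit first trial step, and it does not treat dual iterates. Our contribution is the shorter argument, which invokes no result from these works.

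Section 2 states the barrier KKT conditions and the Newton equations. Section 3 gives two inequalities for the merit function. Section 4 describes the algorithm and proves the theorem. Section 5, which is not needed for the theorem, covers the alternative dual steps mentioned in [7].

**Notation.** We write $\mathbf R^n_+=\{x\in\mathbf R^n \mid x>0\}$, $e=(1,\dots,1)^t$, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, where $t$ marks transposition. Iterations are indexed by $k$ and components by $i$. A norm without a subscript is Euclidean.

## 2 Primal-dual equations

Let $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ be continuously differentiable, and let $A(x)$ be the Jacobian of $g$. The problem is

$$
\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ x\ge 0. \tag{1}
$$

Fix $\mu>0$ and $\bar\rho\in(0,\infty]$. With the convention $1/\infty=0$, define the closed set

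$$
S=\bigl\{(v,y)\in\mathbf R^m\times\mathbf R^m \bigm| \|y\|_\infty\le\bar\rho,\ \ \|v\|_1+y^tv/\bar\rho=0\bigr\}.
$$

For finite $\bar\rho$, the relation $(v,y)\in S$ says that $-y$ is a subgradient of $\bar\rho\|\cdot\|_1$ at $v$. For $\bar\rho=\infty$ it says that $v=0$. Thus $S$ covers both versions of the method in [7].

A point $w=(x,y,z)\in\mathbf R^n_+\times\mathbf R^m\times\mathbf R^n_+$ is a *barrier KKT point* if

$$
\nabla f(x)-A(x)^ty-z=0,\qquad Xz-\mu e=0,\qquad (g(x),y)\in S. \tag{2}
$$

These are conditions (24) of [7]. They force $g(x)=0$ when $\|y\|_\infty<\bar\rho$. They are equivalent to $\|y\|_\infty\le\bar\rho$ together with the vanishing of the residual

$$
r(w,\mu)=\Bigl(\nabla f(x)-A(x)^ty-z,\ \ \bigl(|g_i(x)|+y_ig_i(x)/\bar\rho\bigr)_{i=1}^m,\ \ Xz-\mu e\Bigr).
$$

Let $G$ be an $n\times n$ matrix, which plays the role of the Hessian of the Lagrangian. Write $\tilde y=y+\Delta y$ and $\tilde z=z+\Delta z$. The search direction $\Delta w=(\Delta x,\Delta y,\Delta z)$ at $w$ is a solution of

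$$
\nabla f(x)-A(x)^t\tilde y-\tilde z=-G\Delta x,\qquad X\tilde z-\mu e=-Z\Delta x,\qquad (g(x)+A(x)\Delta x,\ \tilde y)\in S. \tag{3}
$$

This is system (27) of [7], with its last equation substituted into its first.

## 3 Barrier penalty function

For a finite $\rho>0$, put

$$
\phi(x)=f(x)-\mu\sum_{i=1}^n\log x_i,\qquad F(x)=\phi(x)+\rho\|g(x)\|_1\qquad(x\in\mathbf R^n_+).
$$

Linearizing $\phi$ and $g$ predicts that a step $s$ changes $F$ by

$$
\Delta F_l(x;s)=\nabla\phi(x)^ts+\rho\|g(x)+A(x)s\|_1-\rho\|g(x)\|_1 .
$$

This function is convex in $s$ and vanishes at $s=0$, so

$$
\Delta F_l(x;\alpha s)\le\alpha\,\Delta F_l(x;s)\qquad(0\le\alpha\le1). \tag{4}
$$

**Lemma 1** *Let $\Omega\subset\mathbf R^n_+$ be compact and let $\tau>0$. There is an $\eta>0$ such that, for $x\in\Omega$ and $\|s\|\le\eta$, we have $x+s>0$ and*

$$
F(x+s)-F(x)\le\Delta F_l(x;s)+\tau\|s\|.
$$

*Proof.* By the triangle inequality, $F(x+s)-F(x)-\Delta F_l(x;s)$ is at most

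$$
|\phi(x+s)-\phi(x)-\nabla\phi(x)^ts|+\rho\sum_{i=1}^m|g_i(x+s)-g_i(x)-\nabla g_i(x)^ts|. \tag{5}
$$

The gradients of $\phi$ and the $g_i$ are uniformly continuous on a compact neighborhood of $\Omega$ in $\mathbf R^n_+$. Hence these Taylor remainders are $o(\|s\|)$, uniformly in $x\in\Omega$. □

**Lemma 2** *Let $x,z>0$ and let $\Delta w$ solve (3). If $G$ is positive semidefinite and $\|\tilde y\|_\infty\le\rho\le\bar\rho$, then*

$$
\Delta F_l(x;\Delta x)\le-\Delta x^tX^{-1}Z\Delta x .
$$

*Proof.* Put $v=g(x)+A(x)\Delta x$. From $(v,\tilde y)\in S$ and $\rho\le\bar\rho$ we get $\rho\|v\|_1\le-\tilde y^tv$; both sides vanish if $\bar\rho=\infty$. From $\|\tilde y\|_\infty\le\rho$ we get $-\rho\|g(x)\|_1\le\tilde y^tg(x)$. Adding these inequalities, and then using the two equations in (3), gives

$$
\Delta F_l(x;\Delta x)\le\bigl(\nabla\phi(x)-A(x)^t\tilde y\bigr)^t\Delta x=-\Delta x^t(G+X^{-1}Z)\Delta x .
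$$

Since $\Delta x^tG\Delta x\ge0$, the lemma follows. □

## 4 Line search algorithm

We now restate Yamashita's iteration. Its parameters are $\beta,\gamma,\varepsilon_0\in(0,1)$ and $M_L,M_U>1$.

**Algorithm LS**

**Step 0.** (Start) Choose $w_0\in\mathbf R^n_+\times\mathbf R^m\times\mathbf R^n_+$ and put $k=0$.

**Step 1.** (Direction) Solve (3) at $w_k$ with $G=G_k$. This gives $\Delta w_k$, $\tilde y_k$ and $\tilde z_k$.

**Step 2.** (Primal step) Let $\alpha_{k\max}=\sup\{\alpha\ge0\mid x_k+\alpha\Delta x_k>0\}$ and $\bar\alpha_k=\min\{\gamma\alpha_{k\max},1\}$. Let $\alpha_{xk}$ be the first of the trial values $\alpha=\bar\alpha_k,\ \beta\bar\alpha_k,\ \beta^2\bar\alpha_k,\dots$ for which

$$
F(x_k+\alpha\Delta x_k)-F(x_k)\le\varepsilon_0\,\alpha\,\Delta F_l(x_k;\Delta x_k). \tag{6}
$$

Put $x_{k+1}=x_k+\alpha_{xk}\Delta x_k$.

**Step 3.** (Dual step) Let $B_k$ be the box of all $z$ such that

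$$
\min\Bigl\{\frac{\mu}{M_L(x_{k+1})_i},\,(z_k)_i\Bigr\}\le z_i\le\max\Bigl\{\frac{M_U\,\mu}{(x_{k+1})_i},\,(z_k)_i\Bigr\},\qquad i=1,\dots,n. \tag{7}
$$

Let $\alpha_{zk}$ be the largest $\alpha\in[0,1]$ with $z_k+\alpha\Delta z_k\in B_k$, and let $\alpha_{yk}=\alpha_{zk}$. Put $y_{k+1}=y_k+\alpha_{yk}\Delta y_k$ and $z_{k+1}=z_k+\alpha_{zk}\Delta z_k$.

**Step 4.** Increase $k$ by one and return to Step 1. □

Step 3 is the rule given by (45) and (47) of [7]. Since $z_k\in B_k\subset\mathbf R^n_+$, it is well defined and keeps $z_k$ positive. The original algorithm also stops when $\|r(w_k,\mu)\|\le\varepsilon'$. Omitting this test can only enlarge the class of infinite runs.

**Assumption G′**

(G1) $f$ and $g$ are continuously differentiable.

(G2) The set $\Omega=\{x\in\mathbf R^n_+\mid F(x)\le F(x_0)\}$ is compact.

(G3) $\{G_k\}$ is a bounded sequence of positive semidefinite matrices.

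(G4) $\|\tilde y_k\|_\infty\le\rho\le\bar\rho$ for all $k$. □

Assumption G of [7] consists of these conditions together with continuous second derivatives and full rank of $A(x)$ on $\Omega$. The following theorem therefore contains [7, Theorem 3]. Full rank is still useful for ensuring that (3) is solvable when $\bar\rho=\infty$, but both theorems concern a sequence that has been generated.

**Theorem 1** *Under Assumption G′, every infinite sequence $\{w_k\}$ produced by Algorithm LS is bounded. In particular it has accumulation points, and each of them is a barrier KKT point.*

*Proof.* (i) *Bounds on $x_k$ and $z_k$.* By Lemma 2 and (6), $F(x_k)$ is nonincreasing. Hence $x_k\in\Omega\subset[a,b]^n$ for some $0<a\le b$. Choose $0<c\le\mu/(M_Lb)$ and $C\ge M_U\mu/a$ such that $z_0\in[c,C]^n$. By (7), if $z_k\in[c,C]^n$, then $B_k\subset[c,C]^n$. So every $z_k$ lies in this cube. With $\sigma=c/b$, Lemma 2 now gives

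$$
\Delta F_l(x_k;\Delta x_k)\le-\sigma\|\Delta x_k\|^2. \tag{8}
$$

(ii) *The directions $\Delta x_k$ tend to zero.* Fix $\delta>0$. Take $\eta$ from Lemma 1 for $\tau=(1-\varepsilon_0)\sigma\delta$, and decrease it if necessary so that $\eta\le\min\{\gamma a,\delta\}$. Consider any $k$ with $\|\Delta x_k\|\ge\delta$.

The point $x_k$ is at distance at least $a$ from the boundary of $\mathbf R^n_+$. So the first trial step has length $\bar\alpha_k\|\Delta x_k\|\ge\min\{\gamma a,\delta\}\ge\eta$. Any trial step $\alpha\Delta x_k$ of length at most $\eta$ satisfies (6), because Lemma 1, (4) and (8) give

$$
F(x_k+\alpha\Delta x_k)-F(x_k)\le\alpha\,\Delta F_l(x_k;\Delta x_k)+(1-\varepsilon_0)\,\alpha\sigma\|\Delta x_k\|^2\le\varepsilon_0\,\alpha\,\Delta F_l(x_k;\Delta x_k).
$$

Thus only steps longer than $\eta$ are ever shortened, and

$$
\alpha_{xk}\|\Delta x_k\|\ge\beta\eta. \tag{9}
$$

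By (6), (8) and (9), this iteration lowers $F$ by at least $\varepsilon_0\sigma\beta\eta\delta$. Since $F$ is bounded below on $\Omega$, only finitely many $k$ have $\|\Delta x_k\|\ge\delta$. As $\delta$ was arbitrary, $\Delta x_k\to0$, and so $x_{k+1}-x_k\to0$.

(iii) *Passage to the limit.* By (3), (i) and (ii),

$$
X_{k+1}\tilde z_k=X_{k+1}X_k^{-1}(\mu e-Z_k\Delta x_k)\to\mu e .
$$

Because $M_L,M_U>1$, it follows that $\tilde z_k\in B_k$ for all large $k$. For these $k$ we have $\alpha_{yk}=\alpha_{zk}=1$, that is,

$$
w_{k+1}=(x_{k+1},\tilde y_k,\tilde z_k).
$$

Hence $\{w_k\}$ is bounded, by (i) and (G4).

Let $w_{k+1}\to\hat w=(\hat x,\hat y,\hat z)$ along a subsequence. Then $(x_k,\tilde y_k,\tilde z_k)\to\hat w$ along the same subsequence, and $\hat x,\hat z>0$ by (i). In (3), the terms $G_k\Delta x_k$, $Z_k\Delta x_k$ and $A(x_k)\Delta x_k$ tend to zero. Since $S$ is closed, the limit of (3) is (2) at $\hat w$. □

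The residual $r(\cdot,\mu)$ is continuous and vanishes at every accumulation point of the bounded sequence $\{w_k\}$, so $r(w_k,\mu)\to0$. Under Assumption G′, the stopping test of [7] is therefore met after finitely many iterations for every $\varepsilon'>0$.

The proof also shows that Step 2 always ends. If $\Delta x_k\ne0$, take $\delta=\|\Delta x_k\|$ in (ii). If $\Delta x_k=0$, the first trial value $\alpha=1$ is accepted.

## 5 Other dual steps

Yamashita remarks that his theorem survives two changes to Step 3. The first is a projection: before $\alpha_{zk}$ is computed, $(\Delta z_k)_i$ is replaced by zero whenever $(z_k)_i$ is an endpoint of its interval in (7) and $(\Delta z_k)_i$ points out of that interval. The second is the choice $\alpha_{yk}=1$ or $\alpha_{yk}=\alpha_{xk}$. For the last choice we use continuous second derivatives, which his Assumption G provides.

**Theorem 2** *Let Assumption G′ hold. With or without the projection, the conclusion of Theorem 1 holds for the rule $\alpha_{yk}=\alpha_{zk}$ and for the rule $\alpha_{yk}=1$. If $f$ and $g$ are twice continuously differentiable, it also holds for the rule $\alpha_{yk}=\alpha_{xk}$.*

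*Proof.* Let $\tilde z_k$ still denote the vector given by (3). With the projection we still have $z_{k+1}\in B_k$, and the projection changes nothing when $\tilde z_k\in B_k$. The proof of Theorem 1 used $\alpha_{yk}$ only through the fact that it equals 1 for large $k$. This settles the first two rules.

Now let $\alpha_{yk}=\alpha_{xk}$. Parts (i) and (ii) are unchanged. Part (iii), applied to $\tilde w_k=(x_{k+1},\tilde y_k,z_{k+1})$ in place of $w_{k+1}$, gives $r(\tilde w_k,\mu)\to0$. In particular $X_kz_k\to\mu e$, so $z_{k+1}-z_k\to0$.

With continuous second derivatives, (5) is $O(\|s\|^2)$ uniformly on $\Omega$. In (ii) we may therefore take $\eta=\kappa\delta$ for all $\delta\le1$, with a fixed $\kappa\in(0,1]$. Inequality (9) with $\delta=\|\Delta x_k\|$ then gives $\alpha_{xk}\ge\beta\kappa$ for all large $k$. This bound also holds when $\Delta x_k=0$, since then $\alpha_{xk}=1$.

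From $y_{k+1}=(1-\alpha_{xk})y_k+\alpha_{xk}\tilde y_k$ and (G4) we get

$$
\|y_{k+1}\|_\infty-\rho\le(1-\alpha_{xk})(\|y_k\|_\infty-\rho).
$$

Hence $\limsup\|y_k\|_\infty\le\rho\le\bar\rho$, and $\{w_k\}$ is bounded. The residual is affine in $y$ and uniformly continuous on bounded sets, so

$$
\begin{aligned}
r(w_{k+1},\mu)&=(1-\alpha_{xk})\,r\bigl((x_{k+1},y_k,z_{k+1}),\mu\bigr)+\alpha_{xk}\,r(\tilde w_k,\mu)\\
&=(1-\alpha_{xk})\,r(w_k,\mu)+o(1).
\end{aligned}
$$

The finite number $R=\limsup\|r(w_k,\mu)\|$ thus satisfies $R\le(1-\beta\kappa)R$, so $R=0$. Every accumulation point has $x,z>0$, $\|y\|_\infty\le\bar\rho$ and zero residual, and is therefore a barrier KKT point. □
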